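# Regeneration in High-Dimensional MCMC Simulation through Random Artificial Atoms, with Application to Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Attaching an artificial atom to a Markov kernel produces exactly independent tours without any analysis of the kernel. In high dimension, however, the usual re-entry distributions can make the tours exponentially expensive. This paper removes that obstacle for strongly log-concave targets. Each tour receives its own random re-entry distribution, which is sampled once and never normalized. The resulting wrapper applies to any ergodic kernel, reversible or not, and is exact for every positive differentiable target density. For a strongly log-concave target on $\mathbb R^d$ with condition number $\kappa$, a tour costs, on average, a bounded number of relaxation times of the kernel and $\widetilde O(\kappa^{3/2}d^{1/3})$ gradient evaluations. This bound holds with high probability over four approximate draws from the target, which are made once. Polynomial mixing can replace the spectral gap if more such draws are used. A second construction, for general state-spaces, uses a pairwise coupling and a time reversal in place of gradients. It gives tours of cost logarithmic in the dimension for probit regression with a bounded prior-to-noise ratio.

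**Keywords:** regenerative simulation, artificial atom, re-entry distribution, Hamiltonian dynamics, log-concave distributions, coupling

## 1 Introduction

A regenerative simulation divides its output into independent and identically distributed tours. No initial segment has to be discarded, standard errors follow from the ordinary central limit theorem, and the tours can be produced on separate processors. The difficulty is to make regenerations both recognizable and frequent. Mykland et al. (1995) recognize them through the splitting technique of Nummelin (1978), which needs a minorization of the kernel.

Brockwell and Kadane (2005) avoid minorization by adding an artificial atom $\alpha$ to the state-space. Their chain leaves $\alpha$ by proposing from a re-entry distribution $\phi$, moves according to an existing kernel, and returns to $\alpha$ through a Metropolis–Hastings step. They leave the choice of $\phi$ for further study. In high dimension this choice is the main problem, because $\phi$ must overlap the target $\pi$ while having a density that can be evaluated. Section 4.1 shows that the suggested normal mixtures can require exponential work even for well-conditioned log-concave targets.

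Related schemes are given by Wang et al. (2021) and Douc et al. (2022). These also depend on a suitable regeneration distribution or region. The established route to regeneration in high dimension is simulated tempering (Geyer and Thompson, 1995), recently automated by Biron-Lattes et al. (2024). It requires a path of distributions, a kernel for each, and estimates of their normalizing constants. Already for product targets the path has of order $d^{1/2}$ levels (Atchadé et al., 2011).

A fixed atom and a tempering path both deliver the normalizing constant of $\pi$ as a by-product. That constant is expensive: for well-conditioned log-concave targets, estimating it takes $d^{1-o(1)}$ queries in the worst case (Ge et al., 2020). There are also other ways to remove burn-in bias. The perfect samplers of Lee et al. (2014) and Göbel et al. (2024) are exact only if a supplied quantitative bound on the chain is correct. The coupling estimators of Jacob et al. (2020) return signed measures instead of tours.

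This paper shows that regeneration needs neither a tractable approximation to $\pi$ nor its normalizing constant. A tour uses only one draw from its re-entry distribution. We may therefore generate the draw first, together with some auxiliary variables, and take the re-entry distribution to be its conditional law given those variables. We obtain the draw by running discretized Hamiltonian dynamics backwards, and we condition on the momenta. The conditional density is then explicit up to a constant. For a strongly log-concave target it is nearly proportional to $\pi$ on most of the space.

The main result is Theorem 3.1. The wrapper is exact whether or not the target is log-concave and whether or not the dynamics are well tuned. Suppose that the target is strongly log-concave, the kernel mixes at least polynomially with exponent above one, and a fixed number of approximate draws from $\pi$ is available. Then, with high probability, the chain regenerates on its own mixing time scale, at an added cost of $\widetilde O(\kappa^{3/2}d^{1/3})$ gradient evaluations per tour. The kernel is a black box: it is not minorized, coupled, or reversed. We know of no earlier regeneration scheme for this class with a proved overhead sublinear in $d$.

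Several ingredients are borrowed. Running a chain backwards and then reusing its innovations is the idea behind the algorithm of Fill (1998) and Fill et al. (2000). That algorithm must verify that all starting points coalesce, and we replace this verification by the formula of Kac (1947). Gilks et al. (1998) change the sampler at regeneration times, and Neal (2012) computes importance weights through volume-preserving maps. Our integrator is a variant of the randomized schemes of Shen and Lee (2019) and Bou-Rabee and Marsden (2025). Its contraction estimate follows the latter paper and Chen and Vempala (2022). Comparing a numerical step with the stationary exact flow is a device used by Wu et al. (2022).

Section 2 describes the method. Section 3 gives two constructions of random atoms and states the main theorem. Section 4 contains examples, and the theorems are proved in Appendix A.

## 2 The Method

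Let $\pi$ be a probability measure on $E$, and let $P$ be a $\pi$-invariant kernel that can be simulated. All spaces are standard Borel. We write $\pi(f)=\int f\,d\pi$, and $\|\cdot\|$ for the norm of $L^2(\pi)$. Fix a block length $L\ge1$. We assume throughout that the stationary chain with kernel $P^L$ is ergodic, as it is when $P$ is irreducible and aperiodic.

A **random atom** consists of a label space $\Omega$, a measurable function $s_\omega(x)\in[0,1]$ on $\Omega\times E$, and two routines.

* **Test**$(x,\omega)$ succeeds with probability $s_\omega(x)$, using fresh randomness.
* **Enter** either fails or returns a pair $(Z,\omega)$. For some finite measure $\rho$ on $\Omega$,

$$
\Pr(\text{success},\ Z\in dz,\ \omega\in d\omega)=\pi(dz)\,s_\omega(z)\,\rho(d\omega). \tag{1}
$$

The measure $\rho$ need not be known. Put

$$
m_\omega=\pi(s_\omega),\qquad \mu=\int m_\omega^2\,\rho(d\omega).
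$$

We call $\mu$ the **overlap**. It is the probability that Enter succeeds and that an independent draw from $\pi$ then passes the test. Note that $\int m_\omega\,\rho(d\omega)\le1$.

Some labels may have very small $m_\omega$ and so produce very long tours. We screen these out with fixed points $c_1,\dots,c_r\in E$, called **probes**.

**Algorithm 2.1: One Tour**

1. Call Enter. If it fails, set $N=0$ and return the empty tour.
2. Call Test$(c_i,\omega)$ for $i=1,\dots,r$. If any call fails, set $N=0$ and return the empty tour.
3. Run a chain $X_0=Z,X_1,\dots$ with kernel $P$. For $j=1,2,\dots$ call Test$(X_{jL},\omega)$, and let $N$ be the first $j$ at which it succeeds.
4. Return $X_0,\dots,X_{NL-1}$.

Repeated calls give the excursions from $\alpha$ of a Markov chain whose other states record $x$, $\omega$, and the position within a block. The wrapper of Brockwell and Kadane (2005) is the case of a single label, with $r=0$ and $L=1$. If the available unnormalized density is $\beta\pi$ and their tuning constant is $k$, then

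$$
s=\min\{1,k\phi/(\beta\pi)\},\qquad \rho(\Omega)=\beta/k .
$$

The first theorem shows that the tours are exact, and that for long blocks they have nearly the statistical efficiency of $P$.

**Theorem 2.1** *For any random atom and any probes, let*

$$
\lambda=\int_{\{m_\omega>0\}}\prod_{i=1}^r s_\omega(c_i)\,\rho(d\omega).
$$

1. *We have $\mathbb EN=\lambda<\infty$, and for every $f\in L^1(\pi)$,*
$$
\mathbb E\sum_{i<NL}f(X_i)=L\lambda\,\pi(f). \tag{2}
$$
2. *Suppose that $\lambda>0$ and that $f-\pi(f)=\hat f-P\hat f$ with $\hat f\in L^2(\pi)$. Let $\sigma_f^2=\|\hat f\|^2-\|P\hat f\|^2$, the asymptotic variance under $P$, and let $H=\sum_{i<NL}\{f(X_i)-\pi(f)\}$. Then*
$$
\left|\Big(\frac{\mathbb EH^2}{L\lambda}\Big)^{1/2}-\sigma_f\right|\le\frac{2\|\hat f\|}{\sqrt L}. \tag{3}
$$

To bound $N$ we use either of two conditions on the block length.

* **(G)** $\|P^Lf\|\le\frac12\|f\|$ whenever $\pi(f)=0$.
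* **(M)** For some $\gamma>1$ and all $j\ge1$, $\ \int\pi(dx)\sup_A|P^{jL}(x,A)-\pi(A)|\le j^{-\gamma}$.

For a reversible kernel, (G) holds once $L$ is at least the inverse of the absolute spectral gap. Condition (M) allows kernels with no gap.

**Theorem 2.2** *Let $r\ge1$. Let $\overline{\mathbb E}$ and $\overline{\Pr}$ include an average over probes drawn independently from $\pi$.*

1. $\overline{\Pr}(N\ge1)\ge\mu^r$.
2. *Under (G), $\overline{\mathbb E}\binom Nk\le2^{k-1}(1-\mu)$ for $2\le k\le r$. For $r=2$,*
$$
\overline{\mathbb E}(N-1)^2\le6(1-\mu). \tag{4}
$$
3. *Under (M), with $r\ge2\gamma+1$, we have $\overline{\mathbb E}(N-n)_+\le C_\gamma n^{-\gamma}$ for all $n\ge1$, and $\overline{\mathbb E}N^2\le C_\gamma$. The constant depends only on $\gamma$.*

It remains to construct an atom whose overlap is close to one.

## 3 Simulation Algorithms

### 3.1 Constructing an Atom from Gradients

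Let $\pi(x)=e^{-U(x)}/\beta$ on $\mathbb R^d$, where $U$ is differentiable and $\beta$ is unknown. Choose positive integers $M$ and $J$, a scale $\sigma>0$, and two points $a,b\in\mathbb R^d$. We call $a$, $b$ and the probes the **anchors**.

Set $h=1/(2J)$. A *step* with parameter $\tau\in[0,1]$ updates a position and a momentum by

$$
x\leftarrow x+\tau hv,\qquad v\leftarrow v-h\nabla U(x),\qquad x\leftarrow x+(1-\tau)hv. \tag{5}
$$

A *round* consists of $J$ steps. Given $x$, momenta $u=(u_1,\dots,u_M)$, and step parameters $\boldsymbol\tau\in[0,1]^{MJ}$, perform $M$ rounds. Round $i$ starts from the current position with momentum $u_i$. Write $\omega=(\boldsymbol\tau,u)$, let $F_\omega(x)$ be the final position, and let $W_\omega(x)$ be the list of momenta at the ends of the rounds.

The map

$$
\Psi_{\boldsymbol\tau}(x,u)=(F_\omega(x),W_\omega(x))
$$

is a composition of shears, so it is a volume-preserving bijection. Both it and its inverse cost $MJ$ gradient evaluations. Define

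$$
\ell_\omega(x)=\exp\Big\{U(x)-\frac{|F_\omega(x)-a|^2}{2\sigma^2}-\frac{|W_\omega(x)|^2}{2}\Big\}. \tag{6}
$$

**Algorithm 3.1: Hamiltonian Atom**

*Enter:*

1. Independently draw $\boldsymbol\tau$ uniformly, $y\sim N(a,\sigma^2I_d)$, and $w\sim N(0,I_{dM})$.
2. Compute $(Z,u)=\Psi_{\boldsymbol\tau}^{-1}(y,w)$ and set $\omega=(\boldsymbol\tau,u)$.
3. Return $(Z,\omega)$ with probability $\min\{1,\ell_\omega(b)/\ell_\omega(Z)\}$, and otherwise fail.

*Test*$(x,\omega)$: succeed with probability $s_\omega(x)=\min\{1,\ell_\omega(x)/\ell_\omega(b)\}$.

Given $\omega$, the point $Z$ in step 2 has density proportional to $\pi\ell_\omega$. This is the re-entry distribution of the current tour. Its normalizing constant cancels in the comparison with $\ell_\omega(b)$.

Two facts make $\ell_\omega$ nearly constant when $U$ is strongly convex. The map $F_\omega$ sends most of $\pi$ into a region much smaller than $\sigma$, and the steps nearly conserve energy. The random parameters $\tau$ make the leading energy errors a martingale, which is the source of the exponent $1/3$ below.

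**Theorem 3.1**

1. *For any $U$, $M$, $J$, $\sigma$ and $a$ as above, and almost every $b$, Algorithm 3.1 is a random atom. Theorem 2.1 applies, with $\lambda>0$, for every choice of probes.*
2. *Suppose that $U$ is twice continuously differentiable, with $\kappa^{-1}I\preceq\nabla^2U\preceq I$. For each $\varepsilon\in(0,\frac12)$ there are $M$, $J$ and $\sigma$, depending only on $(\kappa,d,\varepsilon)$, such that*
$$
MJ\le C\,\varepsilon^{-1}\kappa^{3/2}d^{1/3}\log^{3/2}(\kappa d/\varepsilon) \tag{7}
$$
*and the overlap, averaged over independent $a,b\sim\pi$, is at least $1-\varepsilon$. Here $C$ is an absolute constant.*
3. *With the assumptions and parameters of part 2, suppose also that (G) holds and $r=2$. Let the four anchors be drawn from a joint density within total variation distance $\delta$ of $\pi^{\otimes4}$. Then, with probability at least $1-\delta-6\sqrt\varepsilon$, the anchors are such that the tours satisfy (2) and*
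$$
\mathbb E(N-1)^2\le\sqrt\varepsilon .
$$
*Each call of Algorithm 2.1 uses $NL$ transitions of $P$, at most $(N+4)MJ$ gradient evaluations, and at most $N+4$ evaluations of $U$.*

The upper bound $I$ on the Hessian is a choice of units. Under (M) in place of (G), combine part 2 with Theorem 2.2 and take $r=\lceil2\gamma+1\rceil$. Averaged over anchors drawn from $\pi$, a tour is then empty with probability at most $r\varepsilon$, and its number of blocks has second moment at most $C_\gamma$. Markov's inequality again turns these averages into bounds for most anchors.

### 3.2 Constructing an Atom from a Coupling

The second construction needs no density for $\pi$. A *run* from $x$ is a random object $w\sim R(x,\cdot)$ with an end point $e(w)\in E$. We require that $e(w)\sim\pi$ when $x\sim\pi$. Typically $w$ records several steps of a $\pi$-invariant kernel, which need not be $P$. We assume that the following can be simulated.

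* A backward kernel $B$, satisfying
$$
\pi(dx)R(x,dw)\delta_{e(w)}(dy)=\pi(dy)B(y;dx,dw).
$$
* Sub-probability kernels $Q$ and $Q'$, satisfying
$$
R(x,dw)\,Q(x,x',w;dw')=R(x',dw')\,Q'(x,x',w';dw), \tag{8}
$$
where this measure is carried by $\{e(w)=e(w')\}$.

Equation (8) describes the successful part of a coupling in which either run can be generated given the other. Missing mass represents failure to meet. Let $q$ be the total mass of (8), averaged over independent $x,x'\sim\pi$.

**Algorithm 3.2: Coupling Atom**

*Enter:* draw $(Z,w)\sim B(a;\cdot)$. Then draw $\omega$ from $Q(Z,b,w;\cdot)$, failing if that draw fails.

*Test*$(x,\omega)$: succeed if a draw from $Q'(x,b,\omega;\cdot)$ succeeds.

**Theorem 3.2** *For every $b$ and $\pi$-almost every $a$, Algorithm 3.2 is a random atom. Its overlap, averaged over independent $a,b\sim\pi$, is at least $q^2$.*

### 3.3 Estimation

Fix the anchors and call Algorithm 2.1 a predetermined number of times, on one or many processors. If $\lambda>0$, the average of $f$ over all returned states converges to $\pi(f)$, by (2) and the strong law.

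Under the assumptions of part 2 of Theorem 2.1, the error multiplied by the square root of the total length is asymptotically $N(0,\mathbb EH^2/(L\lambda))$. By (3), this variance approaches that of the unwrapped chain as $L$ grows. When also $\mathbb EN^2<\infty$, the usual regenerative variance estimator is consistent.

## 4 Examples

### 4.1 Random-Walk Metropolis

Let $U$ satisfy the assumptions of part 2 of Theorem 3.1, and let $P$ be the Metropolis kernel with $N(0,I/d)$ increments. This kernel is a positive operator with spectral gap at least $c/(\kappa d)$, for an absolute constant $c>0$ (Andrieu et al., 2024). So (G) holds with $L=O(\kappa d)$. With anchors as in Theorem 3.1, the wrapped sampler regenerates every $O(\kappa d)$ iterations. For fixed $\kappa$ and $\varepsilon$, the atom accounts for a vanishing fraction of all function and gradient evaluations as $d\to\infty$.

For comparison, consider the original wrapper with a fixed re-entry density $\phi$, and put $t=k/\beta$. Its entry probability is $p=\int\min(\phi,\pi/t)$, and $m=\int\min(t\phi,\pi)$. Since $\min(x,y)\le\sqrt{xy}$,

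$$
pm\le\Big(\int\sqrt{\phi\pi}\Big)^2 .
$$

Let $\pi=\pi_1^{\otimes d}$, where $\pi_1$ is non-normal and has condition number at most 2. The supremum $a_0$ of $\int\sqrt{\pi_1\phi_1}$ over univariate normal densities $\phi_1$ is less than one, because the normal family is closed in Hellinger distance.

The successive conditional laws of a multivariate normal density $\phi$ are normal. Integrating one coordinate at a time therefore gives $\int\sqrt{\phi\pi}\le a_0^d$. For a mixture of $K$ normal densities the bound is $\sqrt K a_0^d$. The mean number of iterations per non-empty tour is thus

$$
\frac1p+\frac1m\ge2K^{-1/2}a_0^{-d}.
$$

This holds for every mixture, every $k$, and every ergodic kernel $P$. Both the upper and the lower bound are unchanged if the product structure is hidden by a rotation.

### 4.2 Probit Regression

Consider probit regression with design matrix $X$, $d$ coefficients, and prior $N(0,\Sigma)$. Let $\Lambda$ be the largest eigenvalue of $X\Sigma X^T$, the prior-to-noise ratio, and put $\vartheta=\Lambda/(1+\Lambda)$. Write the coefficient vector as $S^{1/2}\theta$, where $S=(X^TX+\Sigma^{-1})^{-1}$, and put $A=XS^{1/2}$. The squared operator norm of $A$ is $\vartheta$.

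The sampler of Albert and Chib (1993) can be written as

$$
z_k=T(A\theta_{k-1},u_k),\qquad \theta_k=A^Tz_k+\xi_k .
$$

Here $u_k$ has independent uniform coordinates, $\xi_k\sim N(0,I)$, and $T$ applies truncated normal quantile functions. This representation is used by Qin and Hobert (2022); see also Ascolani and Zanella (2025).

A quantile of a unit-variance normal law truncated to a fixed half-line increases with the mean, while the quantile minus the mean decreases. So $T$ is 1-Lipschitz in its first argument, and each update is $\vartheta$-Lipschitz. The prior precision of $\theta$ is $I-A^TA\succeq(1-\vartheta)I$, and the likelihood is log-concave. The Brascamp–Lieb inequality therefore bounds the trace of the posterior covariance by $d(1+\Lambda)$.

Take a run to be $w=(u_1,\xi_1,\dots,u_{t-1},\xi_{t-1},u_t,\theta_t)$, with $e(w)=\theta_t$. The stationary sequence $\theta_0,z_1,\theta_1,\dots,\theta_t$ is reversible. To simulate $B$, run the sampler from $a$, reverse the sequence, and solve for the $u_k$ and $\xi_k$.

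Let $n_w(x)$ be the normal density of the last update at $\theta_t$ when the run starts from $x$. Let $Q(x,x',w;\cdot)$ return $w$ with probability $\min\{1,n_w(x')/n_w(x)\}$, and define $Q'$ symmetrically. Then (8) holds. The total variation distance between $N(y,I)$ and $N(y',I)$ is at most $|y-y'|/2$, so

$$
1-q\le\vartheta^t\sqrt{d(1+\Lambda)} .
$$

Let $P$ be the same sampler. For Lipschitz $f$, the variance of $P^nf$ is $O(\vartheta^{2n})$. Since $P$ is self-adjoint and Lipschitz functions are dense, its norm on centred functions is at most $\vartheta$. Thus (G) holds with $L=\lceil1+\Lambda\rceil$.

Theorems 2.2 and 3.2 now give $\overline{\mathbb E}(N-1)^2\le\varepsilon$, averaged over four independent anchors from $\pi$, at an expected cost per call of

$$
O\big((1+\Lambda)\log\{2d(1+\Lambda)/\varepsilon\}\big)
$$

Gibbs iterations. The bound holds for any number of observations and any responses.

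## 5 Discussion

The exponential cost of an artificial atom in Section 4.1 comes from asking one tractable distribution to resemble $\pi$. A conditional distribution that is sampled once and compared with $\pi$ only through ratios is much easier to obtain.

The results separate exactness from speed. Exactness needs only ergodicity of the kernel. The bound (7) needs strong log-concavity, and the tour-length bounds also need mixing of $P$ and anchors whose law is close to that of independent draws from $\pi$. The one-time cost of obtaining the anchors is not included in (7).

As with the original artificial atom, the wrapped process is not an unbroken trajectory of $P$. It is not a perfect sampler, and a finite run cannot rule out an unvisited mode. We have not optimized the constants or tested the algorithms numerically. We do not know the best possible exponents of $d$ and $\kappa$ in (7).

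## A Appendix

Section A.1 proves Theorems 2.1 and 2.2. Section A.2 gives two estimates for the integrator, and Section A.3 uses them to prove Theorem 3.1. Section A.4 proves Theorem 3.2. The letter $C$ denotes absolute constants that may change from line to line.

### A.1 Tours from a Random Atom

Fix $\omega$ with $m=m_\omega>0$, and write $s=s_\omega$. Let $(Y_j)_{j\in\mathbb Z}$ be a stationary chain with kernel $P^L$. Given this chain, let the $I_j$ be independent Bernoulli variables with means $s(Y_j)$. By ergodicity, $I_j=1$ infinitely often in both directions.

By (1), the law of $(X_{jL})_{j\ge0}$ in step 3 of Algorithm 2.1, given $\omega$, is the law of $(Y_j)_{j\ge0}$ given $I_0=1$. Under this correspondence, $N$ is the first $j\ge1$ with $I_j=1$.

**Proof of Theorem 2.1:** For $f\ge0$, stationarity gives Kac's formula:

$$
\begin{aligned}
\sum_{j\ge0}\mathbb E[f(Y_j);\,I_0=1,\ I_1=\dots=I_j=0]
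&=\sum_{j\ge0}\mathbb E[f(Y_0);\,I_{-j}=1,\ I_{-j+1}=\dots=I_0=0]\\
&=\pi(f).
\end{aligned}
$$

Given that step 3 is reached with label $\omega$, the expectation of $\sum_{j<N}f(X_{jL})$ is therefore $\pi(f)/m_\omega$. That step is reached with a label in $d\omega$ with probability $m_\omega\prod_is_\omega(c_i)\,\rho(d\omega)$. Hence

$$
\mathbb E\sum_{j<N}f(X_{jL})=\lambda\pi(f). \tag{9}
$$

Taking $f=1$ gives $\mathbb EN=\lambda$. The event $\{j<N\}$ is determined by time $jL$, so applying (9) to $\sum_{l<L}P^lf$ gives (2). Signed $f$ follow by linearity.

For part 2, on $\{N\ge1\}$ write

$$
H=\hat f(X_0)-\hat f(X_{NL})+\sum_{i<NL}\{\hat f(X_{i+1})-P\hat f(X_i)\}.
$$

The sum is a stopped martingale. By (2), applied to $P(\hat f^2)-(P\hat f)^2$, its second moment is $L\lambda\sigma_f^2$. By (9), applied to $\hat f^2$ and to $P^L(\hat f^2)$, each of the two boundary terms has second moment at most $\lambda\|\hat f\|^2$ on $\{N\ge1\}$. The triangle inequality gives (3). $\square$

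**Proof of Theorem 2.2:** Let $\tilde m$ equal $m_\omega$ if Enter succeeds, and zero otherwise. Then $\mathbb E\tilde m=\mu$ and $\overline{\Pr}(N\ge1)=\mathbb E\tilde m^r\ge\mu^r$. This proves part 1.

For fixed $\omega$, put $p_n=\Pr(I_1=\dots=I_n=0)$. By stationarity,

$$
\Pr(I_0=1,\ I_1=\dots=I_i=0)=p_i-p_{i+1}.
$$

Summing over $i\ge n$ shows that the conditional expectation of $(N-n)_+$ in step 3 is $p_n/m$. Averaging over the label and the probes gives

$$
\overline{\mathbb E}(N-n)_+=\int m^rp_n\,d\rho. \tag{10}
$$

Assume (G). Let $\psi=\sqrt{1-s}$, let $\mathsf D$ be multiplication by $\psi$, and let $\mathsf E$ be the projection onto constants. Then

$$
p_n=\langle\psi,(\mathsf DP^L\mathsf D)^{n-1}\psi\rangle .
$$

The operator $P^L-\frac12\mathsf E$ has norm at most $\frac12$, and $\mathsf D\mathsf E\mathsf D$ has norm $1-m$. So $\mathsf DP^L\mathsf D$ has norm at most $1-m/2$, and

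$$
p_n\le(1-m)(1-m/2)^{n-1}.
$$

Counting $k$-subsets of $\{1,\dots,N\}$ by their second largest element gives $\binom Nk=\sum_{n\ge1}\binom{n-1}{k-2}(N-n)_+$. For $2\le k\le r$, (10) therefore yields

$$
\overline{\mathbb E}\binom Nk\le\int m^r(1-m)\Big(\frac2m\Big)^{k-1}d\rho
\le2^{k-1}\int m(1-m)\,d\rho\le2^{k-1}(1-\mu).
$$

Inequality (4) follows from $(N-1)^2\le1_{\{N=0\}}+2\binom N2$ and $1-\mu^2\le2(1-\mu)$.

Now assume (M), and put $\zeta=\sum_{j\ge1}j^{-\gamma}$. The covariance of $I_0$ and $I_j$ is at most $j^{-\gamma}$, so $I_1+\dots+I_n$ has variance at most $3\zeta n$. Chebyshev's inequality gives $p_n\le3\zeta/(nm^2)$. Ignoring the middle third of $3n$ trials and using (M) again gives

$$
p_{3n}\le p_n^2+n^{-\gamma}.
$$

Let $\theta=3^{-\gamma}/2$ and $n_0=\lceil3\zeta/(\theta m)^2\rceil$. Then $p_{n_0}\le\theta$ and $n_0^{-\gamma}\le\theta^2$. If $p_{3^jn_0}\le\theta3^{-\gamma j}$, the recursion gives

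$$
p_{3^{j+1}n_0}\le2\theta^23^{-\gamma j}=\theta3^{-\gamma(j+1)}.
$$

So this bound holds for every $j$. By monotonicity,

$$
p_n\le(n_0/n)^\gamma\le C_\gamma m^{-2\gamma}n^{-\gamma}\qquad(n\ge1).
$$

Substituting in (10), and using $r-2\gamma\ge1$ and $\int m\,d\rho\le1$, proves the tail bound. The bound on $\overline{\mathbb E}N^2$ follows by summing over $n$. $\square$

### A.2 Two Estimates for the Integrator

In this subsection $U$ satisfies the assumptions of part 2 of Theorem 3.1, and $g=\nabla U$.

**Lemma A.1** *If $J\ge2$, then for all $\omega$, $x$ and $x'$,*

$$
|F_\omega(x)-F_\omega(x')|\le e^{-M/(128\kappa)}|x-x'|.
$$

**Proof:** Consider one round, started from two positions with the same momentum. The $j$th momentum update occurs at time $t_j=(j-1+\tau_j)h$, and the round ends at time $1/2$. Let $z_0$, $z_j$ and $z_*$ be the differences of the positions at times $0$, $t_j$ and $1/2$. Let $f_j$ be the difference of the gradients at $t_j$.

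With $k_j=h(\frac12-t_j)\ge0$, we have

$$
z_*=z_0-\sum_jk_jf_j,\qquad z_j=z_0-h\sum_{i<j}(t_j-t_i)f_i .
$$

The sum $K=\sum_jk_j$ lies between $(J-1)/(8J)$ and $(J+1)/(8J)$, and hence in $[\frac1{16},\frac3{16}]$. The Hessian bounds give

$$
|f_j|\le|z_j|,\qquad z_j\cdot f_j\ge\max\{|f_j|^2,\ |z_j|^2/\kappa\}.
$$

Put $\Gamma=\sum_jk_j\,z_j\cdot f_j$ and $R=\sum_jk_j|f_j|$. Then $|z_j-z_0|\le R$, and $R^2\le K\Gamma$ by the Cauchy–Schwarz inequality. Hence

$$
|z_*|^2\le|z_0|^2-2\Gamma+3R^2\le|z_0|^2-\Gamma .
$$

Also $R\le K(|z_0|+R)$, so $R\le|z_0|/2$. It follows that $\Gamma\ge K|z_0|^2/(4\kappa)\ge|z_0|^2/(64\kappa)$. Applying this to each of the $M$ rounds proves the lemma. $\square$

Let $\Pi$ be the product of $\pi$ and the standard normal law of the momenta. Define the total energy error

$$
D_\omega(x)=U(F_\omega(x))+\tfrac12|W_\omega(x)|^2-U(x)-\tfrac12|u|^2 .
$$

**Lemma A.2** *Let $(x,u)\sim\Pi$, and let $\boldsymbol\tau$ be uniform and independent of $(x,u)$. If $h^4d\le1$ and $n=MJ$, then*

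$$
\mathbb E\min\{1,|D_\omega(x)|\}\le C\big(\sqrt{nh^4d}+nh^3\sqrt d+nh^4d\big).
$$

**Proof:** We first study one step from $x\sim\pi$ and an independent $v\sim N(0,I)$. Write $\|\cdot\|_p$ for the $L^p$ norm under this law, and $g$ for $g(x)$. Integration by parts gives

$$
\mathbb E|g|^2=\mathbb E\operatorname{div}g\le d,\qquad
\mathbb E|g|^4=\mathbb E\operatorname{div}(|g|^2g)\le d(d+2).
$$

For $0<t\le h$, define

$$
A(t)=v\cdot\{g(x+tv)-g\}-t|g|^2,\qquad B(t)=g\cdot\{g(x+tv)-g\}.
$$

*The bound on $B$.* Let $(x_t,v_t)$ be the exact Hamiltonian flow from $(x,v)$, which preserves the law of $(x,v)$. We have

$$
x+tv-x_t=\int_0^t(t-t')\,g(x_{t'})\,dt',
$$

and this vector has $L^4$ norm at most $Ct^2\sqrt d$. Since $g$ is 1-Lipschitz, Hölder's inequality gives

$$
\big\||g(x+tv)|^2-|g(x_t)|^2\big\|_2\le Ct^2d .
$$

The time derivative of $|g(x_t)|^2$ is $2v_t\cdot\nabla^2U(x_t)g(x_t)$. Its $L^2$ norm is at most $2\sqrt d$, because $v_t$ is standard normal and independent of $x_t$. Finally,

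$$
2B(t)=|g(x+tv)|^2-|g|^2-|g(x+tv)-g|^2,
$$

and the last square is at most $t^2|v|^2$. Therefore

$$
\|B(t)\|_2\le C(t\sqrt d+t^2d). \tag{11}
$$

*The bound on $A$.* Since $|\nabla_vA(t)|\le2t|v|$, the Gaussian Poincaré inequality gives $\operatorname{Var}(A(t)\mid x)\le4t^2d$.

Let $G(x)=\mathbb E[g(x+tv)\mid x]$. This vector field is smooth and has bounded derivatives. Its Jacobian is symmetric with norm at most one, and $\mathbb E|G|^2\le4d$. Gaussian integration by parts gives

$$
\mathbb E[A(t)\mid x]=t(\operatorname{div}G-G\cdot g)+t\,\mathbb E[B(t)\mid x].
$$

Two integrations by parts under $\pi$ give

$$
\begin{aligned}
\mathbb E(\operatorname{div}G-G\cdot g)^2
&=\mathbb E\,G\cdot\nabla(G\cdot g-\operatorname{div}G)\\
&=\mathbb E\operatorname{tr}\{(\nabla G)^2\}+\mathbb E\,G\cdot\nabla^2U\,G\ \le\ 5d .
\end{aligned}
$$

Since $h^4d\le1$, (11) is at most $C\sqrt d$. Combining these estimates,

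$$
\|A(t)\|_2\le Ch\sqrt d. \tag{12}
$$

*One step.* Put $g_\tau=g(x+\tau hv)$. The step (5) ends at

$$
x'=x+hv-(1-\tau)h^2g_\tau,\qquad v'=v-hg_\tau .
$$

In the next display, $\mathcal R$ denotes terms bounded in absolute value by $Ch^4(|v|^2+|g|^2)$:

$$
\begin{aligned}
U(x+hv)-U(x)&=h\,v\cdot g+\tfrac12h^2|g|^2+\int_0^hA(t)\,dt,\\
U(x')-U(x+hv)&=-(1-\tau)h^2\{|g|^2+B(\tau h)+B(h)\}+\mathcal R,\\
\tfrac12|v'|^2-\tfrac12|v|^2&=-h\,v\cdot g-hA(\tau h)+(\tfrac12-\tau)h^2|g|^2+h^2B(\tau h)+\mathcal R .
\end{aligned}
$$

The terms in $v\cdot g$ and $|g|^2$ cancel on addition. The energy error of the step is thus $\delta_1+\delta_2$, where

$$
\delta_1=\int_0^hA(t)\,dt-hA(\tau h),\qquad
\delta_2=h^2\{\tau B(\tau h)-(1-\tau)B(h)\}+\mathcal R .
$$

For every $(x,v)$, the mean of $\delta_1$ over uniform $\tau$ is zero. By (11) and (12),

$$
\mathbb E\delta_1^2\le Ch^4d,\qquad \mathbb E|\delta_2|\le C(h^3\sqrt d+h^4d). \tag{13}
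$$

*Accumulation.* Let $\chi_k$ consist of the position and all $M$ momenta after $k$ steps, and let $D_k$ be the energy error so far. For fixed $\boldsymbol\tau$, the map $\chi_0\mapsto\chi_k$ preserves volume. Hence $\mathbb E[e^{-D_k}f(\chi_k)]=\Pi(f)$ for $f\ge0$, and so

$$
\mathbb E[f(\chi_k);\,|D_k|\le1]\le e\,\Pi(f). \tag{14}
$$

Let $\nu$ be the first $k$ with $|D_k|>1$, or $n$ if there is none. Then $\min\{1,|D_n|\}\le|D_\nu|$, and

$$
D_\nu=\sum_{k<\nu}\{\delta_1(\chi_k,\tau_{k+1})+\delta_2(\chi_k,\tau_{k+1})\}.
$$

Here $\delta_1$ and $\delta_2$ are evaluated at the position and the momentum used in step $k+1$.

The variable $\tau_{k+1}$ is independent of $(\chi_0,\tau_1,\dots,\tau_k)$, so the $\delta_1$ terms are martingale differences. By (13) and (14), their sum has second moment at most $Cnh^4d$. By the same inequalities, the sum of the $|\delta_2|$ terms has mean at most $Cn(h^3\sqrt d+h^4d)$. The lemma follows. $\square$

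### A.3 Analysis of Algorithm 3.1

**Proof of Theorem 3.1:** *Part 1.* By volume preservation and (6), the triple $(\boldsymbol\tau,Z,u)$ has density $c_0e^{-U(z)}\ell_\omega(z)$, where $c_0$ is a Gaussian normalizing constant. Multiplying by the acceptance probability gives

$$
c_0e^{-U(z)}\min\{\ell_\omega(z),\ell_\omega(b)\}=\pi(z)\,s_\omega(z)\,c_0\beta\,\ell_\omega(b).
$$

This is (1), with $\rho(d\omega)=c_0\beta\,\ell_\omega(b)\,d\boldsymbol\tau\,du$. The total mass of $\rho$ is the marginal density of $Z$ at $b$, divided by $\pi(b)$. It is therefore finite for almost every $b$. Since $\ell_\omega$ and $s_\omega$ are positive, $\lambda>0$.

*Part 2.* Let $\eta\in(0,\frac12]$, and put

$$
S=\frac{\kappa d}{\eta},\qquad \sigma=\frac{\eta}{\sqrt d},\qquad
M=\lceil512\,\kappa\log S\rceil,\qquad J=\Big\lceil\frac{M^{1/2}d^{1/3}}{\eta}\Big\rceil .
$$

Then $J\ge2$, $h^4d\le1$ and $n=M/(2h)$. Moreover $nh^4d\le\eta^3$ and $nh^3\sqrt d\le\eta^2$. So the bound in Lemma A.2 is at most $C\eta$. The Lipschitz constant in Lemma A.1 is at most $S^{-4}$.

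Draw $a,b,c$ independently from $\pi$, and perform the first two steps of Enter, with $y=a+\sigma\xi$. The averaged overlap is

$$
\bar\mu=\mathbb E\Big[\min\Big\{1,\frac{\ell_\omega(b)}{\ell_\omega(Z)}\Big\}\min\Big\{1,\frac{\ell_\omega(c)}{\ell_\omega(b)}\Big\}\Big].
$$

Since $1-\min\{1,e^t\}\le\min\{1,|t|\}$,

$$
1-\bar\mu\le\sum_{x\in\{Z,c\}}\mathbb E\min\{1,|\log\ell_\omega(x)-\log\ell_\omega(b)|\}. \tag{15}
$$

With $V(x)=U(x)-|x-a|^2/(2\sigma^2)$, definition (6) becomes

$$
\log\ell_\omega(x)=V(F_\omega(x))-D_\omega(x)-\tfrac12|u|^2. \tag{16}
$$

We first compare the law of $(\boldsymbol\tau,u,Z,b,c)$ with a product law. Translating $\pi$ by $z$ changes it by at most $\frac12\pi(|z\cdot g|)$ in total variation. The law of $y$ is therefore within $\sigma\sqrt d/2=\eta/2$ of $\pi$.

The image of $\Pi$ under $\Psi_{\boldsymbol\tau}^{-1}$ has density $e^{-D}$ with respect to $\Pi$. Its distance from $\Pi$, averaged over $\boldsymbol\tau$, is $\mathbb E_\Pi(1-e^{-D})_+$, which is at most $C\eta$ by Lemma A.2.

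It follows that $(\boldsymbol\tau,u,Z,b,c)$ is within $C\eta$ in total variation of five independent variables, of which the first is uniform, the second is standard normal, and the other three have law $\pi$. Applying Lemma A.2 under this product law gives

$$
\mathbb E\min\{1,|D_\omega(x)|\}\le C\eta\qquad\text{for }x=Z,b,c. \tag{17}
$$

Next, the Brascamp–Lieb inequality bounds the trace of the covariance of $\pi$ by $\kappa d$. By Markov's inequality and the same comparison, outside an event of probability $C\eta$ the four quantities

$$
|b-Z|,\qquad |c-Z|,\qquad |\xi|,\qquad |g(a)|
$$

are all at most $\sqrt S\le S$. Suppose that these bounds hold. Since $F_\omega(Z)=y$, Lemma A.1 gives $|F_\omega(x)-y|\le S^{-3}$ for $x=b,c$. Since $1\le1/\sigma\le S$,

$$
|\nabla V(y)|\le|g(a)|+\sigma|\xi|+|\xi|/\sigma\le3S^2,
$$

and the Hessian of $V$ has norm at most $S^2$. Hence

$$
|V(F_\omega(x))-V(y)|\le4/S\le4\eta\qquad\text{for }x=Z,b,c. \tag{18}
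$$

Combining (15)–(18) gives $1-\bar\mu\le C\eta$. Taking $\eta$ to be a sufficiently small absolute multiple of $\varepsilon$ proves the overlap bound, and the definitions of $M$ and $J$ then give (7).

*Part 3.* Suppose first that the anchors have law $\pi^{\otimes4}$. By (4) and part 2, the conditional expectation of $(N-1)^2$ given the anchors has mean at most $6\varepsilon$. It therefore exceeds $\sqrt\varepsilon$ with probability at most $6\sqrt\varepsilon$. Changing the law of the anchors adds at most $\delta$ to this probability. Identity (2) holds almost surely, by part 1.

Each call computes one backward trajectory, which also gives $\ell_\omega(Z)$. It computes at most one forward trajectory for each of $b$, $c_1$, $c_2$ and the $N$ tested states. This gives the stated cost. $\square$

### A.4 Analysis of Algorithm 3.2

**Proof of Theorem 3.2:** Fix $b$, and let $s_\omega(x)$ be the total mass of $Q'(x,b,\omega;\cdot)$. Let $\mathcal G_a$ be the sub-probability law of $(Z,\omega)$ on the event that Enter succeeds. The definition of $B$, together with (8), gives

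$$
\pi(da)\,\mathcal G_a(dz,d\omega)=\pi(dz)\,s_\omega(z)\,R(b,d\omega)\,\delta_{e(\omega)}(da). \tag{19}
$$

Integrating over $z$ shows that the image of $m_\omega R(b,d\omega)$ under $e$ is dominated by $\pi$. The image of $1_{\{m_\omega>0\}}R(b,d\omega)$ is therefore absolutely continuous with respect to $\pi$. By disintegration,

$$
1_{\{m_\omega>0\}}R(b,d\omega)\,\delta_{e(\omega)}(da)=\pi(da)\,\rho_a(d\omega),
$$

where $\rho_a$ is finite for almost every $a$. Labels with $m_\omega=0$ contribute nothing to (19). Uniqueness of disintegration now gives, for $\pi$-almost every $a$,

$$
\mathcal G_a(dz,d\omega)=\pi(dz)\,s_\omega(z)\,\rho_a(d\omega),
$$

which is (1). Finally, by Jensen's inequality and (8), the averaged overlap is

$$
\int\pi(db)\,R(b,d\omega)\,m_\omega^2\ \ge\ \Big(\int\pi(db)\,R(b,d\omega)\,m_\omega\Big)^2=q^2. \qquad\square
$$

## References

Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. *J. Amer. Statist. Assoc.* 88.

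Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34.

Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.

Atchadé, Y. F., Roberts, G. O. and Rosenthal, J. S. (2011). Towards optimal scaling of Metropolis-coupled Markov chain Monte Carlo. *Stat. Comput.* 21.

Biron-Lattes, M., Campbell, T. and Bouchard-Côté, A. (2024). Automatic regenerative simulation via non-reversible simulated tempering. arXiv:2309.05578.

Bou-Rabee, N. and Marsden, M. (2025). Unadjusted Hamiltonian MCMC with stratified Monte Carlo time integration. *Ann. Appl. Probab.* 35.

Brockwell, A. E. and Kadane, J. B. (2005). Identification of regeneration times in MCMC simulation, with application to adaptive schemes. *J. Comput. Graph. Statist.* 14.

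Chen, Z. and Vempala, S. S. (2022). Optimal convergence rate of Hamiltonian Monte Carlo for strongly logconcave distributions. *Theory of Computing* 18.

Douc, R., Durmus, A., Enfroy, A. and Olsson, J. (2022). Boost your favorite Markov chain Monte Carlo sampler using Kac's theorem: the Kick-Kac teleportation algorithm. arXiv:2201.05002.

Fill, J. A. (1998). An interruptible algorithm for perfect sampling via Markov chains. *Ann. Appl. Probab.* 8.

Fill, J. A., Machida, M., Murdoch, D. J. and Rosenthal, J. S. (2000). Extension of Fill's perfect rejection sampling algorithm to general chains. *Random Structures Algorithms* 17.

Ge, R., Lee, H. and Lu, J. (2020). Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. *Proc. 52nd ACM Symposium on Theory of Computing*.

Geyer, C. J. and Thompson, E. A. (1995). Annealing Markov chain Monte Carlo with applications to ancestral inference. *J. Amer. Statist. Assoc.* 90.

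Gilks, W. R., Roberts, G. O. and Sahu, S. K. (1998). Adaptive Markov chain Monte Carlo through regeneration. *J. Amer. Statist. Assoc.* 93.

Göbel, A., Liu, J., Manurangsi, P. and Pappik, M. (2024). Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.

Jacob, P. E., O'Leary, J. and Atchadé, Y. F. (2020). Unbiased Markov chain Monte Carlo methods with couplings. *J. R. Stat. Soc. B* 82.

Kac, M. (1947). On the notion of recurrence in discrete stochastic processes. *Bull. Amer. Math. Soc.* 53.

Lee, A., Doucet, A. and Łatuszyński, K. (2014). Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770.

Mykland, P., Tierney, L. and Yu, B. (1995). Regeneration in Markov chain samplers. *J. Amer. Statist. Assoc.* 90.

Neal, R. M. (2012). How to view an MCMC simulation as a permutation, with applications to parallel simulation and improved importance sampling. arXiv:1205.0070.

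Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43.

Qin, Q. and Hobert, J. P. (2022). Wasserstein-based methods for convergence complexity analysis of MCMC with applications. *Ann. Appl. Probab.* 32.

Shen, R. and Lee, Y. T. (2019). The randomized midpoint method for log-concave sampling. *Advances in Neural Information Processing Systems* 32.

Wang, A. Q., Pollock, M., Roberts, G. O. and Steinsaltz, D. (2021). Regeneration-enriched Markov processes with application to Monte Carlo. *Ann. Appl. Probab.* 31.

Wu, K., Schmidler, S. and Chen, Y. (2022). Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. *J. Mach. Learn. Res.* 23.
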